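# Lipschitz solution maps for convex inclusions with a uniform global error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a convex inclusion in a Banach space has a global error bound, with one constant $\gamma$, for all right-hand sides in a $k$-dimensional convex set. We prove that every solution lies on a single-valued solution map defined on that set, with Lipschitz constant at most $Ck^6\gamma$, where $C$ is absolute. No constraint qualification is assumed. The factor $Ck^6$ does not depend on the Banach space, the constraints or the shape of the parameter set, and it cannot be replaced by anything smaller than $\sqrt{k/2}$. As an application, a Banach space is finite dimensional if and only if every closed convex multifunction from it to a Banach space that has a uniform global error bound has a Lipschitz selection on its domain.

**Keywords** Error bound · Convex inclusion · Convex multifunction · Lipschitz selection

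## 1 Introduction

Error bounds are a basic tool for studying how solutions depend on data. We consider the convex inclusion

$$x\in\Omega,\qquad Ax-b\in K, \tag{1}$$

where $A$ is a continuous linear mapping from a Banach space $X$ to a normed space $Y$, and $\Omega\subset X$ and $K\subset Y$ are closed and convex. Let $S_b$ be its solution set, and let $D\subset A(\Omega)-K$ be convex. We say that (1) has a *uniform global error bound* on $D$ if, for some $\gamma>0$,

$$\operatorname{dist}(x,S_b)\le\gamma\operatorname{dist}(Ax-b,K)\qquad\text{for all }x\in\Omega,\ b\in D. \tag{2}$$

Hoffman [10] proved such a bound for finite linear systems. Burke and Tseng [5] treated nonpolyhedral sets under a condition on the recession cone. For $\Omega=X$ and $Y=\mathbb R^m$, He [9] weakened their condition and obtained (2) on all of $A(X)-K$.

The bound (2) says that a solution can be repaired when $b$ changes, at a cost proportional to the change. It does not make these repairs consistent: after $b$ goes round a loop, they may lead to a different solution. We ask whether there is one Lipschitz map $s$ with $s(b)\in S_b$, and whether $\gamma$ controls its constant.

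The general Lipschitz selection theorems require finite dimensional *values*. The Steiner point gives a factor that grows with $\dim X$ [2]. Shvartsman [18] and Fefferman and Shvartsman [7] allow any Banach space, but their constants depend on the dimension of the sets. No Lipschitz selector exists on the bounded closed convex subsets of an infinite dimensional space [16]. For infinite dimensional values, known results give continuous selections that are calm at one point [4] or on a dense set [14]. When $D$ is a polytope, one can interpolate between its vertices, but the resulting constant depends on the polytope.

In this paper we show that for convex inclusions the dimension of the *parameter* suffices. If (2) holds and $\dim D=k$, then every solution lies on a solution map with Lipschitz constant at most $Ck^6\gamma$, for arbitrary norms (Theorem 3.2). Partial solution maps can also be extended (Theorem 3.1). We know of no earlier proof, in this generality, that a Lipschitz solution map exists at all. Section 4 treats convex multifunctions and optimal solution maps. It also shows that neither the finite dimension of the parameter nor the convexity of the graph can simply be dropped.

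The difficulty lies at the boundary of $D$, which may have edges and corners at infinitely many scales. A correction made at each scale gives a divergent sum. We instead select first on nearly flat surfaces of lower dimension, and use a volume argument to bound the number of corrections. The surfaces are a quantitative variant of those with which Zajíček [20] covered the singularities of a convex function, and the counting is in the spirit of quantitative stratification [6]. Cutting near a centroid while setting thin directions aside is an idea from nested convex body chasing [1].

## 2 Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $\mathbb B$. The Euclidean norm of $\mathbb R^d$ is $|\cdot|$, and $B(c,r)$ is the closed Euclidean ball of radius $r>0$. The letters $C,C_1,C_2$ denote absolute constants, and $C$ may change from line to line.

A *multifunction on* a convex set $D$ assigns to each $b\in D$ a nonempty closed convex set $F(b)\subset X$. It is *$\gamma$-Lipschitz* if $\operatorname{dist}(x,F(b'))\le\gamma\|b-b'\|$ whenever $x\in F(b)$. Equivalently, $\operatorname{dist}(x,F(\cdot))$ is $\gamma$-Lipschitz for every $x\in X$. A *selection* is a map $s$ with $s(b)\in F(b)$.

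For a finite convex combination $\bar b=\sum\lambda_ib_i$ and a scalar or vector function $\varphi$, write

$$J\varphi:=\sum\lambda_i\varphi(b_i)-\varphi(\bar b).$$

We say that $\varphi:D\to\mathbb R$ *controls* $F$ if, for all such combinations and all $x_i\in F(b_i)$,

$$\operatorname{dist}\Big(\sum\lambda_ix_i,\ F(\bar b)\Big)\le J\varphi. \tag{3}$$

For single-valued maps this is the control function of Veselý and Zajíček [19]. The zero function controls $F$ exactly when its graph is convex.

Condition (3) is unchanged if an affine function is added to $\varphi$ or an affine map is added to $F$. It implies that $\varphi$ is convex. Choosing almost nearest points in the sets $F(b_i)$, we also see that

$$(b,x)\mapsto\operatorname{dist}(x,F(b))+\varphi(b)\quad\text{is convex.} \tag{4}$$

For $\gamma>0$, we call $F$ *$\gamma$-admissible* if it is $\gamma$-Lipschitz and is controlled by a $\gamma$-Lipschitz function. In that case $F/\gamma$ is $1$-admissible.

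## 3 Lipschitz solutions of convex inclusions

We use two known facts about convex bodies. The first follows from [12, Theorem 4.1]. The second follows from [3, Theorem 3], since $1/e-1/5>1/6$.

**Lemma 3.1** *Let $R\subset\mathbb R^d$ be a convex body with centroid $p_0$. For a unit vector $u$, let $\sigma(u)$ be the standard deviation of $\langle p,u\rangle$ when $p$ is uniform in $R$. Then*

(i) *$|\langle p-p_0,u\rangle|\le(d+1)\sigma(u)$ for all $p\in R$;*

(ii) *$\operatorname{vol}\{p\in R:\langle p-p_0,u\rangle\le\sigma(u)/5\}\le\frac56\operatorname{vol}R$.*

The next lemma uses a Whitney partition of unity of the kind constructed in [11]. It will matter that $M$ has coefficient one in the conclusion.

**Lemma 3.2** *Let $U\subset\mathbb R^d$ be convex, let $\rho:U\to[0,\infty)$ be $\frac12$-Lipschitz, and put $U_+:=\{\rho>0\}$. There are points $c_i\in U_+$, with radii $r_i:=\rho(c_i)$, and a locally finite partition of unity $(\chi_i)$ on $U_+$, with $\chi_i=0$ outside $B(c_i,r_i)$, that have the following property.*

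*Let $h:U\to X$ be $L$-Lipschitz, and let $t_i:B(c_i,r_i)\to h(c_i)+\alpha r_i\mathbb B$ be $M$-Lipschitz. Then the map*

$$s:=\sum\chi_it_i\ \text{ on }U_+,\qquad s:=h\ \text{ on }U\setminus U_+$$

*is Lipschitz with constant $M+300d(L+\alpha)$.*

*Proof* Choose a maximal family of points $c_i\in U_+$ for which the balls $B(c_i,r_i/8)$ are disjoint. Put $\psi_i(b):=(1-|b-c_i|/r_i)_+$.

Let $b\in U_+$. By maximality, $|b-c_i|\le(\rho(b)+r_i)/8$ for some $i$. This gives $|b-c_i|\le r_i/2$, so $\psi_i(b)\ge\frac12$. For $i$ in the set $I(b):=\{i:|b-c_i|\le r_i\}$ we have

$$\tfrac23\rho(b)\le r_i\le2\rho(b).$$

A comparison of volumes gives $\#I(b)\le25^d$. The same comparison shows that the balls $B(c_i,r_i)$ form a locally finite family on $U_+$.

Put $\Psi:=\sum\psi_i^d\ge2^{-d}$ and $\chi_i:=\psi_i^d/\Psi$. By Hölder's inequality,

$$\limsup_{b'\to b}\frac{\sum_i|\chi_i(b')-\chi_i(b)|}{|b'-b|}
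\le\frac{2d}{\Psi(b)}\sum_{i\in I(b)}\frac{\psi_i(b)^{d-1}}{r_i}
\le\frac{3d}{\rho(b)}\Big(\frac{\#I(b)}{\Psi(b)}\Big)^{1/d}\le\frac{150d}{\rho(b)}.$$

For $i\in I(b)$ we have $\|t_i(b)-h(b)\|\le2(L+\alpha)\rho(b)$. When $b'$ is near $b$, only these indices contribute, and

$$s(b')-s(b)=\sum\chi_i(b')\big(t_i(b')-t_i(b)\big)+\sum\big(\chi_i(b')-\chi_i(b)\big)\big(t_i(b)-h(b)\big).$$

Hence $\limsup_{b'\to b}\|s(b')-s(b)\|/|b'-b|\le M+300d(L+\alpha)$.

If $\rho(b)=0$, this upper limit is at most $2L+\alpha$, because $\|s-h\|\le2(L+\alpha)\rho$ on $U$. A bound for the upper limit at every point of a convex set is a Lipschitz bound. □

**Lemma 3.3** *A $\gamma$-admissible multifunction on a nonempty convex set $D\subset\mathbb R^d$ extends to a $27\gamma$-admissible multifunction on $\mathbb R^d$.*

*Proof* Assume $\gamma=1$. Extend the control $\varphi$ to a convex $1$-Lipschitz function on $\mathbb R^d$, and put

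$$\Phi(b,x):=\inf_{b'\in D}\{\operatorname{dist}(x,F(b'))+\varphi(b')+2|b-b'|\},\qquad f:=\Phi-\varphi .$$

By (4), $\Phi$ is convex. The function $f$ is $3$-Lipschitz in $b$ and $1$-Lipschitz in $x$, and $f(b,x)=\operatorname{dist}(x,F(b))$ for $b\in D$.

For $b\in\overline D$ also, $f(b,\cdot)$ is the distance to its zero set $Z(b)$, which is nonempty. To see this, fix $x$ and take $b_n\in D$ with $\sum|b_n-b|$ small. Choose $x_1\in F(b_1)$ almost nearest to $x$, and then $x_{n+1}\in F(b_{n+1})$ with $\|x_{n+1}-x_n\|\le2|b_{n+1}-b_n|$. The limit of $(x_n)$ lies in $Z(b)$, and its distance from $x$ can be made arbitrarily close to $f(b,x)$.

Let $\delta:=\operatorname{dist}(\cdot,D)$ and $\widetilde F(b):=\{x:f(b,x)\le6\delta(b)\}$. This agrees with $F$ on $D$. If $b^*$ is the point of $\overline D$ nearest to $b$, then

$$|f(b,x)-\operatorname{dist}(x,Z(b^*))|\le3\delta(b).$$

In particular $\widetilde F(b)\supset Z(b^*)$.

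Suppose that $f=f(b,x)>6\delta$. By convexity, moving $x$ the fraction $(f-6\delta)/(f-3\delta)$ of the way to any point of $Z(b^*)$ produces a point of $\widetilde F(b)$. Since $\operatorname{dist}(x,Z(b^*))\le f+3\delta\le3(f-3\delta)$, we obtain

$$\operatorname{dist}(x,\widetilde F(b))\le3\big(\Phi(b,x)-\varphi(b)-6\delta(b)\big)_+ .$$

The expression in parentheses is $9$-Lipschitz in $b$, so $\widetilde F$ is $27$-Lipschitz. By convexity of $\Phi$, the $21$-Lipschitz function $3(\varphi+6\delta)$ controls $\widetilde F$. □

When the control is small, an affine map removes most of the problem. The truncation used below is familiar from the proof of the Robinson–Ursescu theorem [17].

**Lemma 3.4** *Let $W\ne\{0\}$ be a subspace of $\mathbb R^d$, let $0<\eta\le\frac1{12}$, and put $\zeta:=1500d\eta$. Let $F$ be a $2$-Lipschitz multifunction on $W\cap B(0,2dr)$ with an $\eta$-Lipschitz control, and let $x\in F(0)$. Then there are a $3d$-Lipschitz affine map $a:W\to X$ and a $1$-admissible multifunction $H$ on $W$ such that*

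$$a(b)+\zeta H(b)\subset F(b)\cap(x+6dr\mathbb B)\qquad\text{for all }b\in W\cap B(0,r).$$

*Proof* Let $u_1,\dots,u_e$ be an orthonormal basis of $W$. Each $b\in W\cap B(0,2r)$ is the convex combination of the points $\pm2er\,u_l$ with weights

$$\lambda_l^\pm(b):=\frac1{2e}\Big(1\pm\frac{\langle b,u_l\rangle}{2r}\Big).$$

Choose $x_l^\pm\in F(\pm2er\,u_l)$ within $5dr$ of $x$, and put $a:=\sum\lambda_l^\pm x_l^\pm$. On $W\cap B(0,2r)$ we have $\|a-x\|\le5dr$, so $a$ is $3d$-Lipschitz. On the same ball, (3) gives

$$\operatorname{dist}(a(b),F(b))\le\mu:=4d\eta r.$$

Thus $H_0(b):=(F(b)-a(b))\cap3\mu\mathbb B$ contains a point $w_0$ with $\|w_0\|\le2\mu$.

Let $\|z\|\le3\mu$, let $w\in F(b)-a(b)$, and put $t:=\|w-z\|$. The point $(\mu w+tw_0)/(\mu+t)$ lies in $H_0(b)$ and is within $6t$ of $z$. Hence

$$\operatorname{dist}(z,H_0(b))\le6\operatorname{dist}(z,F(b)-a(b)).$$

So if $\varphi$ is the given control of $F$, then $6\varphi$ controls $H_0$.

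By (4), the function $\operatorname{dist}(z,H_0(\cdot))+6\varphi$ is convex on $W\cap B(0,2r)$. Its oscillation is at most $6\mu+24\eta r\le12\mu$, so it is $12\mu/r$-Lipschitz on $W\cap B(0,r)$. Therefore $H_0$ is $54d\eta$-admissible on this smaller ball. Extend it from that ball by Lemma 3.3 and divide by $\zeta$ to obtain $H$. The required inclusion holds because $3\mu\le dr$. □

We now define the number of corrections needed on a ball. Fix $0<\eta\le\frac1{12}$ and a $1$-admissible multifunction $F$ on $\mathbb R^d$.

The ball $B(c,r)$ is *flat* if $F$ has an $\eta$-Lipschitz control on $B(c,2dr)$.

A *sheet* for $B(c,r)$ consists of a subspace $W\ne\mathbb R^d$ and a $1$-Lipschitz map

$$g:W\cap B(0,2dr)\to W^\perp\cap B(0,2r)$$

such that $y\mapsto F(c+y+g(y))$ has an $\eta$-Lipschitz control.

A *scale function* for $B(c,r)$ is either the constant $r/2$, or the function associated with a sheet by

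$$\rho(c+y+v):=\tfrac18|v-g(y)|\qquad(y\in W,\ v\in W^\perp).$$

In both cases $\rho$ is $\frac14$-Lipschitz on $B(c,2r)$, and $\rho\le r/2$ on $B(c,r)$.

Let $\mathcal R_0$ be the family of flat balls. Obtain $\mathcal R_{n+1}$ by adding to $\mathcal R_n$ every ball $B(c,r)$ that has a scale function $\rho$ with

$$B(b,\rho(b))\in\mathcal R_n\quad\text{whenever }b\in B(c,r)\text{ and }\rho(b)>0.$$

The *rank* of a ball is the least $n$ for which it belongs to $\mathcal R_n$. Using the constant scale function $l$ times gives

$$B(b',2^{-l}r)\in\mathcal R_n\ \text{ for all }b'\in B(c,2r)\quad\Longrightarrow\quad B(c,r)\in\mathcal R_{n+l}. \tag{5}$$

**Proposition 3.1** *Every ball has rank at most $C_1d^3\log^2(d/\eta)$, where $C_1\ge1$ is absolute.*

*Proof* Let $\varphi$ be a $1$-Lipschitz control of $F$. Put

$$\kappa:=\frac{\eta}{125d^2},\qquad\theta_0:=\frac{\kappa^d}{20},\qquad l:=\Big\lceil\log_2\frac{3d}{\theta_0}\Big\rceil,$$

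and attach to each ball the convex body

$$R(c,r):=\operatorname{conv}\partial\varphi\big(B(c,3dr)\big)+B(0,\theta_0).$$

We claim that a ball $B(c,r)$ which is not flat has a sheet whose scale function satisfies

$$\operatorname{vol}R\big(b',2^{-l}\rho(b)\big)\le\tfrac56\operatorname{vol}R(c,r) \tag{6}$$

whenever $b\in B(c,r)$, $\rho(b)>0$ and $|b'-b|\le2\rho(b)$.

Grant the claim, and put $v_0:=\operatorname{vol}B(0,\theta_0)$. By (5), (6) and induction on $n$, the inequality $\operatorname{vol}R(c,r)<(6/5)^nv_0$ implies $B(c,r)\in\mathcal R_{n(l+1)}$. The case $n=0$ is vacuous. Since $R(c,r)\subset B(0,2)$, this inequality holds for all balls with some $n\le Cd^2\log(d/\eta)$. Also $l\le Cd\log(d/\eta)$, and the proposition follows.

We prove the claim in three steps. Assume $c=0$, and let $p_0$ be the centroid of $R:=R(0,r)$.

*Step 1: the subspace.* The body $R$ has $d$ principal standard deviations. For some $t\in\{1,\kappa,\dots,\kappa^d\}$, none of them lies in $[\kappa t,t)$. Let $V$ be spanned by the principal axes with standard deviation at least $t$, and let $W:=V^\perp$. Write $p_0=p_V+p_W$ accordingly, and put

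$$\varepsilon:=2d\kappa t,\qquad\theta:=t/20\ge\theta_0,\qquad\tilde\varphi:=\varphi-\langle p_W,\cdot\rangle .$$

By Lemma 3.1(i), the $W$-component of $p-p_0$ has norm at most $\varepsilon$ for every $p\in R$. Hence $\tilde\varphi$ is $\varepsilon$-Lipschitz in the directions of $W$ on $B(0,3dr)$. It is $1$-Lipschitz in the directions of $V$, and it controls $F$. Since $\varepsilon\le\eta$ and the ball is not flat, $j:=\dim V\ge1$.

*Step 2: the sheet.* For $y\in W\cap B(0,2dr)$ and $\tau\in V$, put

$$m(y,\tau):=\min\{\tilde\varphi(y+v)-\langle\tau,v\rangle:\ v\in V,\ |v|\le2r\}.$$

The points $y+v$ lie in $B(0,3dr)$. Thus $m$ is convex and $\varepsilon$-Lipschitz in $y$. It is concave and Lipschitz in $\tau$, so for almost every $\tau$ the minimizer is unique and equals $-\nabla_\tau m(y,\tau)$.

Let $g(y)$ be the average of this minimizer over $\tau\in V\cap B(p_V,\theta)$. Then $g(y)\in V\cap B(0,2r)$. Let $\nu$ be the uniform probability measure on the unit sphere of $V$. The divergence theorem gives

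$$g(y)=-\frac j\theta\int m(y,p_V+\theta u)\,u\,d\nu(u).$$

Define also

$$\psi(y):=\frac j\theta\int m(y,p_V+\theta u)\,d\nu(u).$$

Both $g$ and $\psi$ are Lipschitz with constant $d\varepsilon/\theta=40d^2\kappa\le1$. Since $m$ is convex in $y$, we have $|Jg|\le J\psi$ for every convex combination.

Put $G(y):=y+g(y)$. Let $\bar y=\sum\lambda_iy_i$ and $x_i\in F(G(y_i))$. Then $\sum\lambda_iG(y_i)=G(\bar y)+Jg$, and $Jg\in V$. By (3) and the Lipschitz bounds for $F$ and $\tilde\varphi$,

$$\begin{aligned}
\operatorname{dist}\Big(\sum\lambda_ix_i,F(G(\bar y))\Big)
&\le\sum\lambda_i\tilde\varphi(G(y_i))-\tilde\varphi\big(G(\bar y)+Jg\big)+|Jg|\\
&\le J(\tilde\varphi\circ G)+2|Jg|\ \le\ J(\tilde\varphi\circ G+2\psi).
\end{aligned}$$

The function $\tilde\varphi\circ G+2\psi$ has Lipschitz constant at most $\varepsilon+120d^2\kappa\le\eta$. So $(W,g)$ is a sheet.

*Step 3: the cut.* Let $b$ and $b'$ be as in (6). Then $b'\in B(0,2r)$ and $\rho(b')\ge\rho(b)/2$. Writing $b'=y+v$ with $y\in W$ and $v\in V$, we have $|v-g(y)|\ge4\rho(b)$.

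Since $g(y)$ is an average of minimizers, some $\tau\in V\cap B(p_V,\theta)$ has a minimizer $w$ with $|w-v|\ge4\rho(b)$. Comparing $w$ with the competitor $v$ gives

$$\varphi(b'+w-v)-\varphi(b')\le\langle\tau,w-v\rangle .$$

Put $r':=2^{-l}\rho(b)$, so that $3dr'\le\theta\rho(b)$. If $z\in B(b',3dr')$ and $p\in\partial\varphi(z)$, then

$$\langle p,w-v\rangle\le\varphi(z+w-v)-\varphi(z)\le\langle\tau,w-v\rangle+2\theta\rho(b).$$

For the unit vector $u:=(w-v)/|w-v|\in V$, this yields $\langle p-p_0,u\rangle\le2\theta$. Moreover $B(b',3dr')\subset B(0,3dr)$. Therefore

$$R(b',r')\subset\{p\in R:\langle p-p_0,u\rangle\le3\theta\}.$$

Since $u\in V$, we have $\sigma(u)\ge t=20\theta$. Lemma 3.1(ii) now gives (6). □

**Proposition 3.2** *There is an absolute constant $C_2$ such that the following holds with $\Lambda_d:=C_2d^5\log^2(2d)$. If $F$ is $1$-admissible on $\mathbb R^d$, $x\in F(c)$ and $r>0$, then $F$ has a $\Lambda_d$-Lipschitz selection on $B(c,r)$ with values in $x+27dr\mathbb B$.*

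*Proof* Fix $C_2\ge3$ so large that

$$C_2\ge24000\,C_1\big(2\log(6000C_2)+9\big)^2 .$$

We use induction on $d$, and assume the statement in all smaller positive dimensions. Put

$$\eta:=\frac1{6000d\Lambda_d},\qquad\zeta:=1500d\eta=\frac1{4\Lambda_d}\le\frac14,\qquad N:=C_1d^3\log^2\frac d\eta,\qquad Q:=12000d^2 .$$

Since $\log(d/\eta)\le(2\log(6000C_2)+9)\log(2d)$, we have $2NQ\le\Lambda_d$.

We construct the selections for all data at once. Consider all quadruples $\pi=(F,c,r,x)$ as in the statement, with $X$ and $d$ fixed. Let $n(\pi)\le N$ be the rank of $B(c,r)$ for $F$. Let $\mathcal S$ be the set of families $s=(s_\pi)$ such that

$$s_\pi:B(c,r)\to x+27dr\mathbb B,\qquad\operatorname{Lip}s_\pi\le(N+n(\pi))Q. \tag{7}$$

This set is nonempty, and it is complete for the metric $\sup_\pi\|s_\pi-s'_\pi\|_\infty/r$. We define a map $\Theta:\mathcal S\to\mathcal S$. All auxiliary choices below are made once for each $\pi$ and do not depend on $s$.

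*Case $n(\pi)=0$.* Apply Lemma 3.4 with $W=\mathbb R^d$ and the origin moved to $c$, obtaining $a$ and $H$. Choose $x'\in H(c)$, put $\pi':=(H,c,r,x')$, and define

$$(\Theta s)_\pi:=a+\zeta s_{\pi'} .$$

Its values are within $6dr+3dr+27\zeta dr\le27dr$ of $x$. Its Lipschitz constant is at most $3d+2\zeta NQ\le NQ$. Thus (7) holds.

*Case $n(\pi)=n\ge1$.* Take a scale function $\rho$ that places $B(c,r)$ in $\mathcal R_n$. We first find a map $h$ on $B(c,r)$ such that

$$\operatorname{Lip}h\le4d,\qquad\|h-x\|\le9dr,\qquad\operatorname{dist}(h(b),F(b))\le8\rho(b). \tag{8}$$

For the constant scale function, take $h\equiv x$. For a sheet $(W,g)$, choose $x''\in F(c+g(0))$ within $3r$ of $x$. If $W=\{0\}$, take $h\equiv x''$.

Otherwise, apply Lemma 3.4 to $y\mapsto F(c+y+g(y))$ and the point $x''$, obtaining $a$ and $H$. Since $\dim W<d$, the induction hypothesis gives a $\Lambda_d$-Lipschitz selection $t$ of $H$ on $W\cap B(0,r)$. Put

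$$h(c+y+v):=a(y)+\zeta t(y)\in F(c+y+g(y)).$$

This map satisfies (8).

Now apply Lemma 3.2 with $U=B(c,r)$. Choose $x_i\in F(c_i)$ within $9r_i$ of $h(c_i)$. Each $\pi_i:=(F,c_i,r_i,x_i)$ has $n(\pi_i)\le n-1$. Define

$$(\Theta s)_\pi:=\sum\chi_is_{\pi_i}\ \text{ where }\rho>0,\qquad(\Theta s)_\pi:=h\ \text{ where }\rho=0 .$$

The values of $s_{\pi_i}$ are within $36dr_i$ of $h(c_i)$. As $r_i\le r/2$, they are within $27dr$ of $x$. Lemma 3.2 gives

$$\operatorname{Lip}(\Theta s)_\pi\le(N+n-1)Q+300d(4d+36d)=(N+n)Q .$$

Thus (7) holds in this case too.

Since $\zeta\le\frac12$ and $r_i\le r/2$, the map $\Theta$ is a contraction with ratio $\frac12$. Let $s$ be its fixed point. Consider

$$E(s):=\sup_\pi\ \sup_{b\in B(c,r)}\frac{\operatorname{dist}(s_\pi(b),F(b))}{r}\le27d+1 .$$

In the first case we have $a+\zeta H\subset F$ on $B(c,r)$. In the second, $\operatorname{dist}(\cdot,F(b))$ is convex, and $h(b)\in F(b)$ where $\rho(b)=0$. These facts give $E(\Theta s)\le E(s)/2$. Hence $E(s)=0$, and every $s_\pi$ is a selection. By (7), its Lipschitz constant is at most $2NQ\le\Lambda_d$. □

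**Theorem 3.1** *Let $D$ be a convex set of finite dimension $k\ge1$ in a normed space, and let $F$ be a $\gamma$-admissible multifunction on $D$ with values in a Banach space. Every $L$-Lipschitz selection of $F$ on a nonempty set $T\subset D$ extends to a selection on $D$ with Lipschitz constant at most*

$$C(k^6\gamma+k^3L).$$

*In particular, a $Ck^6\gamma$-Lipschitz selection passes through every point of the graph of $F$.*

*Proof* By John's theorem, identify the affine hull of $D$ with $\mathbb R^k$ so that $\|b\|\le|b|\le\sqrt k\,\|b\|$. The hypotheses remain true for $|\cdot|$. Extend $F$ by Lemma 3.3 and divide by $27\gamma$. We may then assume that $F$ is $1$-admissible on $\mathbb R^k$, and that the given selection has constant $L/(27\gamma)$.

By [11, Theorem 2], a Lipschitz map from a subset of a $k$-dimensional normed space into a Banach space extends to the whole space, with its constant multiplied by at most $Ck$. Let $h$ be such an extension of the given selection, with constant $L'\le CkL/\gamma$. Put $\rho:=\frac12\operatorname{dist}(\cdot,T)$. Then

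$$\operatorname{dist}(h(b),F(b))\le2(L'+1)\rho(b).$$

Apply Lemma 3.2 with $U=\mathbb R^k$. Choose $x_i\in F(c_i)$ within $3(L'+1)r_i$ of $h(c_i)$, and let $t_i$ be the selection given by Proposition 3.2 for $(F,c_i,r_i,x_i)$. The resulting map $s$ is a selection and agrees with $h$ on $T$. Its Lipschitz constant is at most

$$\Lambda_k+300k(4L'+3+27k).$$

Undoing the normalizations multiplies this by at most $27\gamma\sqrt k$, which proves the bound. □

**Theorem 3.2** *Suppose that (2) holds on a convex set $D\subset A(\Omega)-K$ of finite dimension $k\ge1$. For every $b_0\in D$ and $x_0\in S_{b_0}$ there is a map $s:D\to X$ such that*

$$s(b_0)=x_0,\qquad s(b)\in S_b,\qquad\|s(b)-s(b')\|\le Ck^6\gamma\,\|b-b'\|\quad\text{for all }b,b'\in D .$$

*Conversely, suppose that every solution lies on a $\Lambda$-Lipschitz solution map defined on $A(\Omega)-K$. Then (2) holds on that set with $\gamma=\Lambda$.*

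*Proof* The multifunction $b\mapsto S_b$ has closed values and a convex graph. If $b,b'\in D$ and $x\in S_{b'}$, then $\operatorname{dist}(Ax-b,K)\le\|b-b'\|$. By (2), the multifunction is therefore $\gamma$-admissible on $D$, and Theorem 3.1 applies.

For the converse, let $x\in\Omega$ and $y\in K$. Then $x\in S_{Ax-y}$. A solution map through this point gives $\operatorname{dist}(x,S_b)\le\Lambda\|Ax-y-b\|$. Take the infimum over $y\in K$. □

**Corollary 3.1** *Let $\Omega=X$ and $Y=\mathbb R^m$, and assume that*

$$\ker(A^*)\cap\overline{\operatorname{barr}(K)}=\ker(A^*)\cap(K-K)^\perp,$$

*where $\operatorname{barr}(K)$ is the barrier cone. Let $\gamma>0$ be at least the constant of [9, Theorem 3.2]. Then on every $k$-dimensional convex subset of $A(X)-K$, each solution lies on a $Ck^6\gamma$-Lipschitz solution map.*

*Proof* The cited theorem states that this assumption implies (2) on $A(X)-K$. Apply Theorem 3.2. □

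**Remark 3.1** In Corollary 3.1, a factor depending on $m$ could be obtained from the Steiner point in $X/\ker A$. The gain there is the independence of $m$. For a general set $\Omega$ this finite dimensional reduction is not available, even when $Y=\mathbb R^m$.

The factor must grow with $k$. The following is a classical computation of a projection constant.

**Example 3.1** Let $X=\ell_1(\{-1,1\}^k)$, $Y=\ell_\infty^k$, $\Omega=X$, $K=\{0\}$ and $Ax:=\sum_vx_vv$. The map $A$ sends the unit ball onto the unit ball, so (2) holds on $Y$ with $\gamma=1$.

Differentiate a $\Lambda$-Lipschitz solution map at one point. This gives a linear map $P$ with $AP=I$ and $\|P\|\le\Lambda$. If $\xi$ is a random sign vector, Khintchine's inequality yields

$$k=\sum_v\sum_iv_iP_{vi}\le\sqrt k\sum_v\Big(\sum_iP_{vi}^2\Big)^{1/2}\le\sqrt{2k}\;\mathbb E\|P\xi\|_1\le\sqrt{2k}\,\Lambda .$$

So the best factor in Theorem 3.2 lies between $\sqrt{k/2}$ and $Ck^6$. We have not determined its exact order.

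## 4 Applications to convex multifunctions and convex programs

Let $\Gamma:Y\rightrightarrows X$ have a nonempty closed convex graph, with empty values now allowed. We say that $\Gamma$ has a uniform global error bound if, for some $\gamma>0$,

$$\operatorname{dist}(x,\Gamma(b))\le\gamma\operatorname{dist}(b,\Gamma^{-1}(x))\qquad\text{for all }x\in X,\ b\in\operatorname{dom}\Gamma . \tag{9}$$

This is the estimate of [9, Theorem 4.1], required with one constant at all points. It says exactly that $\Gamma$ is $\gamma$-Lipschitz on its domain.

The next theorem allows the data to depend nonlinearly on finitely many parameters. A single-valued map $\beta$ is called $\ell$-admissible if it is $\ell$-Lipschitz and $\|J\beta\|\le J\varphi$, for all convex combinations, for some $\ell$-Lipschitz function $\varphi$.

**Theorem 4.1** *Suppose that $\Gamma$ satisfies (9). Let $D$ be a convex set of finite dimension $k\ge1$ in a normed space, and let $\beta:D\to\operatorname{dom}\Gamma$ be $\ell$-admissible. Then a $Ck^6\gamma\ell$-Lipschitz selection of $\Gamma\circ\beta$ passes through every point of its graph.*

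*Proof* The multifunction $\Gamma\circ\beta$ is $\gamma\ell$-Lipschitz. If $x_i\in\Gamma(\beta(b_i))$, then $\sum\lambda_ix_i\in\Gamma(\sum\lambda_i\beta(b_i))$. The distance from this point to $\Gamma(\beta(\bar b))$ is therefore at most $\gamma\|J\beta\|\le\gamma J\varphi$. Thus $\Gamma\circ\beta$ is $\gamma\ell$-admissible, and Theorem 3.1 applies. □

**Theorem 4.2** *A Banach space $Y$ is finite dimensional if and only if every closed convex multifunction from $Y$ to a Banach space that satisfies (9) has a Lipschitz selection on its domain.*

*Proof* If $\dim Y<\infty$, apply Theorem 4.1 to the identity map of $\operatorname{dom}\Gamma$. A domain consisting of one point is trivial.

The converse follows from known linear theory. If $\dim Y=\infty$, then $Y$ has a separable infinite dimensional closed subspace $Y_0$ that is not isomorphic to $\ell_1$, because $\ell_1$ itself has such a subspace [13]. Take a bounded linear surjection $A:\ell_1\to Y_0$. By the open mapping theorem, $\Gamma:=A^{-1}$ satisfies (9).

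A linear quotient map onto a separable Banach space that has a Lipschitz right inverse also has a bounded linear one [8, Corollary 3.2]. A Lipschitz selection of $\Gamma$ would thus make $Y_0$ isomorphic to a complemented subspace of $\ell_1$. Every infinite dimensional complemented subspace of $\ell_1$ is isomorphic to $\ell_1$ [15], a contradiction. □

Optimal solution maps usually have nonconvex graphs. When the minima are uniformly sharp, the optimal value provides a control.

**Corollary 4.1** *Let $D$ be a convex set of finite dimension $k\ge1$ in a normed space, and let $\Omega\subset X$ be closed and convex. Let $f:D\times\Omega\to\mathbb R$ be convex, continuous in $x$, and $\ell$-Lipschitz in $b$, where $\ell>0$. Suppose that $f(b,\cdot)$ has minimum value $v(b)$ on a nonempty set $M(b)$ of minimizers, and that for some $\tau>0$,*

$$\operatorname{dist}(x,M(b))\le\tau\big(f(b,x)-v(b)\big)\qquad\text{for all }(b,x)\in D\times\Omega .$$

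*Then every minimizer lies on a $Ck^6\tau\ell$-Lipschitz selection of $M$.*

*Proof* The function $v$ is $\ell$-Lipschitz. For $x\in M(b)$ we therefore have $f(b',x)-v(b')\le2\ell\|b-b'\|$, so $M$ is $2\tau\ell$-Lipschitz. For $x_i\in M(b_i)$, convexity gives $f(\bar b,\sum\lambda_ix_i)-v(\bar b)\le Jv$, so $\tau v$ controls $M$. Apply Theorem 3.1. □

Convexity of the values alone is not enough in Theorem 3.1, even for $k=1$. The following standard construction shows this.

**Example 4.1** Let $A:\ell_1\to L_1[0,1]$ be a bounded linear surjection, and put

$$F(t):=A^{-1}(\mathbf 1_{[0,t]}),\qquad 0\le t\le1.$$

The values of $F$ are closed affine subspaces, and $F$ is Lipschitz by the open mapping theorem. A Lipschitz selection would be differentiable almost everywhere, since $\ell_1$ has the Radon–Nikodým property. Its image under $A$ is the curve $t\mapsto\mathbf 1_{[0,t]}$, which is nowhere differentiable in $L_1$. Hence $F$ has no Lipschitz selection.
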